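# Time-limited pseudo-optimal $\mathcal H_2$-model order reduction with nearly minimax interpolation points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time-limited pseudo-optimal rational Krylov algorithm (TLPORK) yields a stable reduced model that satisfies some of the first-order optimality conditions, but its theory does not say how small the error is. We determine its best worst-case accuracy up to a polynomial factor and show that no method is essentially better in this sense. Consider the $m$-input systems whose state matrix is normal with spectrum in an infinite compact subset $\Omega$ of the closed left half-plane. Normalize the error by the norms of the output matrix and the state impulse response. There are $k$ interpolation points, depending only on $\Omega$ and the horizon $t$, for which the TLPORK model of order $km$ has error at most $3Z_k$. Here $Z_k$ is the Zolotarev number of $\Omega$ and the lattice $(1+2\pi\mathrm i\mathbb Z)/t$. For some system in the class, every model of order $km$ has error at least $Z_k/(26(k+1)^3)$. The upper bound extends, with a factor $1+\sqrt2$, to non-normal matrices with numerical range in $\Omega$. If $\Omega$ is convex and symmetric about the real axis, a one-parameter formula gives $\log Z_k$ to within $O(\log(k+1))$, uniformly in $\Omega$ and $t$. For symmetric single-input single-output systems, one Lanczos run supplies points that attain the optimal worst-case relative error up to a polynomial factor.

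## I. Introduction

Models of physical systems often have too many states for repeated simulation. Model order reduction (MOR) replaces such a model by a reduced-order model (ROM). When only an interval $[0,t]$ matters, a natural measure of the error is the time-limited $\mathcal H_2$-norm, and a basic question is how many states a given accuracy requires.

Time-limited balanced truncation [1] has an error bound in this norm [2], expressed through the Gramians of the system at hand. Kürschner [3] studied the eigenvalue decay of these Gramians and left tight bounds in terms of the horizon as a separate problem. Stillfjord [4] proved root-exponential upper bounds for analytic semigroups.

First-order optimality conditions were derived in [5] and [6]. Building on the infinite-horizon methods of Wolf [7] and Panzer [8], Zulfiqar, Sreeram, and Du [9] introduced TLPORK. Their main theorem states that it places the poles at the mirror images of the interpolation points and enforces one of the optimality conditions without iteration. Their cumulative version, TLCURE, has a nonincreasing error. Later methods satisfy the conditions approximately [10], [11] or seek local minimizers by descent [12], [13]. To our knowledge, these works give neither an a priori convergence rate in the order nor a bound relative to the best ROM.

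On the infinite horizon, a priori rates come from Zolotarev's rational approximation problem [14]. The same problem guides pole selection for the matrix exponential [15], [16]. For discrete sets, its root asymptotics were studied by Beckermann and Gryson [17] through constrained equilibrium problems, which go back to Rakhmanov [18]. On a finite horizon, lower bounds on the number of exponentials are known for particular kernels [19].

In this paper, we strengthen the main theorem of [9] from pseudo-optimality to near minimax optimality among all ROMs. Theorem 1 describes the error for arbitrary distinct points, each used with all input directions. Theorem 2, the main result, shows that points chosen before the system is known attain the best worst-case normalized error over a spectral set, up to a factor $O(k^3)$. This factor is independent of the horizon, the set, and the dimensions of the system. Theorem 3 gives a procedure for choosing nearly minimax points. Theorem 4 evaluates the optimal exponent for convex sets that are symmetric about the real axis, and Theorem 5 treats single-input single-output (SISO) systems. All optimality statements concern the worst case over a class. We do not claim that the ROM is nearly optimal for each individual system.

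## II. Preliminaries

Let $H(s)=C(sI-A)^{-1}B$ have $m$ inputs, any number of outputs, and impulse response $h(\tau)=Ce^{A\tau}B$. The matrices may be complex, and $B,C\neq0$. Throughout, $k\ge1$, and $\Omega$ is an infinite compact subset of the closed left half-plane. Table I lists the notation.

**Table I. Notation**

| Notation | Meaning |
|---|---|
| $e_\lambda$ | The function $\tau\mapsto e^{\lambda\tau}$ |
| $\langle\cdot,\cdot\rangle$, $\Vert\cdot\Vert$ | Inner product and norm of $L^2(0,t)$ |
| $\Vert f\Vert_S$ | Supremum of $\lvert f\rvert$ on the set $S$ |
| $x^+$ | $\max(x,0)$, where $z=x+\mathrm iy$ |
| $\lesssim$, $\gtrsim$ | Inequality up to an absolute constant |

**Definition 1.** Let $P_T=\int_0^te^{A\tau}BB^*e^{A^*\tau}d\tau$, so that $\|H\|_{\mathcal H_{2,t}}^2=\operatorname{tr}(CP_TC^*)$. The normalized error of a ROM $\hat H$ is
$$\eta=\frac{\|H-\hat H\|_{\mathcal H_{2,t}}}{\|C\|_2\sqrt{\operatorname{tr}P_T}} .$$
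It is at most the relative error, and equals it when $C=I$.

**Definition 2.** A system is of class $(\Omega,c_A)$ if the spectrum of $A$ lies in $\Omega$ and $\|R(A)\|_2\le c_A\|R\|_\Omega$ for every rational $R$ without poles in $\Omega$.

For normal $A$ with spectrum in $\Omega$, one can take $c_A=1$. If $\Omega$ contains the numerical range of $A$, one can take $c_A=1+\sqrt2$ [20].

**Definition 3.** The minimax error is $E_k=\sup\inf\eta$. The supremum is over all $m$-input systems with $A$ normal and spectrum in $\Omega$. The infimum is over all ROMs $\hat C(sI-\hat A)^{-1}\hat B$ of order at most $km$, stable or not.

**Definition 4.** Let $\Lambda=(1+2\pi\mathrm i\mathbb Z)/t$. The Zolotarev number is
$$Z_k=\inf\big\{\|R\|_\Omega\,\|1/R\|_\Lambda:\ R=p/q,\ \deg p\le k,\ \deg q\le k\big\}.$$

These quantities do not change when $(A,\Omega,t)$ is replaced by $(tA,t\Omega,1)$. We therefore take $t=1$ in the proofs.

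### A. TLPORK and TLCURE [9]

Take distinct points $\sigma_1,\dots,\sigma_k$, each with all $m$ input directions. Put $\hat S=\operatorname{diag}(\sigma_j)\otimes I_m$ and $\hat L=[I_m\ \cdots\ I_m]$. The Sylvester and Lyapunov equations of TLPORK are solved by
$$\hat V=-\int_0^te^{A\tau}B\hat Le^{-\hat S\tau}d\tau,\qquad \hat Q=\int_0^te^{-\hat S^*\tau}\hat L^*\hat Le^{-\hat S\tau}d\tau .$$
The ROM has order $km$ and the realization $(-\hat S^*,-\hat L^*,C\hat V\hat Q^{-1})$. Its pole set is $\mathcal M=\{\mu_j\}$, where $\mu_j=-\bar\sigma_j$. The integral formulas also make sense for poles on the imaginary axis.

These formulas show that the impulse response of the ROM is the entrywise orthogonal projection of $h$ onto $\mathcal V=\operatorname{span}\{e_\mu:\mu\in\mathcal M\}$. Hence, with $P_{\mathcal M}=\hat V\hat Q^{-1}\hat V^*$,
$$\|H-\hat H\|^2_{\mathcal H_{2,t}}=\|H\|^2_{\mathcal H_{2,t}}-\|\hat H\|^2_{\mathcal H_{2,t}}=\operatorname{tr}\big(C(P_T-P_{\mathcal M})C^*\big).\tag{1}$$
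This is the pseudo-optimality proved in [9]. TLCURE builds the same ROMs for nested pole sets.

Let $r_\lambda$ be $e_\lambda$ minus its projection onto $\mathcal V$, and put
$$\delta(\lambda;\mathcal M)=\|r_\lambda\|/\|e_\lambda\| .$$
For $t=1$, multiplication by $e^{-\tau}$ changes norms by a factor in $[1/e,1]$. Thus
$$e^{-1}\delta(\lambda;\mathcal M)\le\delta(\lambda-1;\mathcal M-1)\le e\,\delta(\lambda;\mathcal M).\tag{2}$$

### B. Tools from Analysis

Kós's inequality [21], also stated in [22, Sec. 1], reads as follows after time reversal. If $f$ is a combination of $N$ functions $e_\lambda$ with $\operatorname{Re}\lambda\le0$, then
$$|f(1)|\le2N\|f\|_{L^2(0,1)}.\tag{3}$$

We also use the following classical facts [23]–[25]. The modulus of the ring $1<|w|<e^M$ is $M$, and the Riesz measure of $u$ is $\Delta u/2\pi$.

- **Extended maximum principle.** For a subharmonic function bounded above on a domain with nonpolar boundary, the boundary point $\infty$ may be ignored.
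- **Continuity principle.** A subharmonic function is continuous at a point of the support of its Riesz measure if its restriction to that support is finite and continuous there.
- **Grötzsch's bound.** If a ring in the unit disc separates $0$ and $w$ from the unit circle, its modulus is at most $\log(4/|w|)$.
- **Beurling's estimate.** If $v\le1$ is subharmonic in $|z|<s$ and vanishes on a continuum joining $0$ to $|z|=s$, then $v(z)\le\frac4\pi\sqrt{|z|/s}$.

## III. Main Results

We first relate the error of TLPORK to a rational function on $\Lambda$. We then optimize the points and evaluate the resulting rate.

### A. The Error of TLPORK

The following identity is of the Christoffel–Darboux type familiar from de Branges spaces.

**Lemma 1.** Let $t=1$, let $\mathcal M$ consist of $k$ points in the closed left half-plane, and write $\delta=\delta(\lambda;\mathcal M)$. For all $\lambda,z\in\mathbb C$,
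$$(\lambda+\bar z)\langle r_\lambda,r_z\rangle=r_\lambda(1)\overline{r_z(1)}-r_\lambda(0)\overline{r_z(0)}.\tag{4}$$
Moreover:

(i) $|r_\lambda(0)|\le2(k+1)$ if $\operatorname{Re}\lambda=0$.

(ii) $|r_\lambda(0)|\ge\frac34\delta$ if $\operatorname{Re}\lambda\le-\frac12$.

(iii) $|r_\lambda(1)|\le|r_\lambda(0)|\le\frac32(k+1)\delta$ if $\operatorname{Re}\lambda\le-1$.

**Proof.** The space $\mathcal V$ is invariant under differentiation, so $r_\lambda'-\lambda r_\lambda\in\mathcal V$. This function is therefore orthogonal to $r_z$. Integrating $(r_\lambda\bar r_z)'$ gives (4). For $z=\lambda$, the identity becomes
$$|r_\lambda(0)|^2=|r_\lambda(1)|^2+(1-e^{2\operatorname{Re}\lambda})\delta^2 .$$
This proves (ii). For $\operatorname{Re}\lambda\le0$, (3) gives $|r_\lambda(1)|\le2(k+1)\delta\|e_\lambda\|$, which proves (i). In case (iii), $\|e_\lambda\|^2\le\frac12$, and $2(k+1)^2+1\le\frac94(k+1)^2$. ∎

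**Theorem 1.** Let $\mathcal M$ consist of $k$ distinct points in the closed left half-plane, and let $p(s)=\prod_j(s-\mu_j)$. The TLPORK model has the following properties.

(i) Let $A$ have its spectrum in the closed left half-plane. If $\deg q\le k$, $q(A)$ is invertible, and $R=p/q$, then
$$0\preceq P_T-P_{\mathcal M}\preceq e^2\|1/R\|_\Lambda^2\,R(A)P_TR(A)^* .$$
In particular, $\eta\le e\,\|1/R\|_\Lambda\|R(A)\|_2$.

(ii) There is a polynomial $q$ of degree $k$, depending only on $\mathcal M$ and $t$ and without zeros in the closed left half-plane, such that $R=p/q$ satisfies $\|1/R\|_\Lambda=1$ and
$$e^{-1}\delta(\lambda;\mathcal M)\le|R(\lambda)|\le26(k+1)^2\,\delta(\lambda;\mathcal M)\qquad(\operatorname{Re}\lambda\le0).$$
It is real if $\mathcal M$ is closed under conjugation.

(iii) Every system of class $(\Omega,c_A)$ has $\eta\le71c_A(k+1)^2\|\delta(\cdot;\mathcal M)\|_\Omega$. If $A$ is also normal, then $\eta\le\|\delta(\cdot;\mathcal M)\|_\Omega$.

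**Proof.** (i) Put $\|f\|_*=\|e^{-\tau}f\|$. By Parseval's identity, $\|f\|_*$ is the $\ell^2$-norm of the coefficients $\int_0^1f(\tau)e^{-z\tau}d\tau$, $z\in\Lambda$. The coefficients of $e_\lambda$ are $(1-e^{\lambda-1})/(z-\lambda)$. Hence $\mathcal V$ corresponds exactly to the sequences $a(z)/p(z)$ with $\deg a<k$. The coefficients of $h$ are $C(zI-A)^{-1}(I-e^{A-I})B$.

Write
$$\frac1{z-\lambda}=\frac{R(\lambda)}{R(z)}\,\frac1{z-\lambda}+\frac{\Theta(z,\lambda)}{p(z)q(\lambda)},\qquad\Theta=\frac{p(z)q(\lambda)-p(\lambda)q(z)}{z-\lambda}.\tag{5}$$
Here $\Theta$ is a polynomial of degree less than $k$ in each variable. When $A$ is substituted for $\lambda$, the last term contributes a function with entries in $\mathcal V$. Therefore
$$\operatorname{dist}(h,\mathcal V)\le e\,\|1/R\|_\Lambda\,\|CR(A)e^{A\tau}B\| .$$
Since $C$ can be any row vector, (1) gives the claim.

(ii) Shift $\mathcal M$, $\lambda$, and $\Lambda$ by $-1$, keeping the same letters. Now $\Lambda=2\pi\mathrm i\mathbb Z$, and $\lambda$ and all $\mu_j$ have real part at most $-1$. Let $f_1,\dots,f_k$ be an orthonormal basis of $\mathcal V$. On $\Lambda$, the coefficient $\langle f_j,e_z\rangle$ agrees with a strictly proper rational function $F_j(z)$ with denominator $p$. Define
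$$Q_\tau(z)=1-\sum_j\overline{f_j(\tau)}F_j(z),\qquad\tau\in\{0,1\}.\tag{6}$$
Then $Q_\tau(z)=\overline{r_z(\tau)}$ for $z\in\Lambda$. Lemma 1(i) gives $\|Q_0\|_\Lambda\le2(k+1)$.

The functions $e_z$, $z\in\Lambda$, are orthonormal. Applying (4) to $w,z\in\Lambda$ therefore yields
$$(z+\bar w)\sum_jF_j(z)\overline{F_j(w)}=Q_1(z)\overline{Q_1(w)}-Q_0(z)\overline{Q_0(w)} .$$
Both sides are rational in $z$ and $\bar w$, so the identity holds everywhere off the poles. Taking $z=w=\lambda\notin\mathcal M$ gives $|Q_1(\lambda)|\le|Q_0(\lambda)|$.

Next apply (4) to $\lambda$ and $z\in\Lambda$. For some polynomial $a$,
$$(\lambda-z)\Big(\frac{1-e^\lambda}{z-\lambda}-\frac{a(z)}{p(z)}\Big)=r_\lambda(1)Q_1(z)-r_\lambda(0)Q_0(z).$$
This is again a rational identity in $z$. Letting $z\to\lambda$ gives
$$1-e^\lambda=r_\lambda(0)Q_0(\lambda)-r_\lambda(1)Q_1(\lambda).$$
By Lemma 1(iii),
$$1-e^{-1}\le3(k+1)\,\delta(\lambda;\mathcal M)\,|Q_0(\lambda)| .$$
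Thus $Q_0$ has no zero with real part at most $-1$. It has a pole at each $\mu_j$, because $\delta\to0$ there.

Take $R=\|Q_0\|_\Lambda/Q_0$ and undo the shift with (2). The upper bound follows from $6e/(1-e^{-1})<26$. The lower bound is (i) for the scalar matrix $A=\lambda$. If $\mathcal M$ is closed under conjugation, the $f_j$ can be chosen real, and then $Q_0$ is real.

(iii) The first bound follows from (i) and (ii), since $26e<71$. The second follows from (1) by diagonalizing $A$ unitarily. ∎

*Remark 1.* The rational form of the Fourier coefficients of exponential sums was used for signal recovery in [26], and (5) is the usual displacement argument [14]. The essential step here is the converse (ii). It shows that a single rational function captures the error of all stable modes at once.

### B. Nearly Minimax Interpolation Points

For distinct points $\mathcal N=\{\lambda_0,\dots,\lambda_k\}$, let $G(\mathcal N)$ be the Gram matrix of the functions $e_{\lambda_j}/\|e_{\lambda_j}\|$. Put $\mathcal N_j=\mathcal N\setminus\{\lambda_j\}$ and $\delta_*(\mathcal N)=\min_j\delta(\lambda_j;\mathcal N_j)$. Gram's formula gives
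$$\delta(\lambda_j;\mathcal N_j)^2=\frac{\det G(\mathcal N)}{\det G(\mathcal N_j)}=\frac1{(G(\mathcal N)^{-1})_{jj}} .\tag{7}$$
In particular, if $\mathcal N$ maximizes $\det G$ among the subsets of $\Omega$ with $k+1$ points, then
$$\|\delta(\cdot;\mathcal N_j)\|_\Omega=\delta(\lambda_j;\mathcal N_j)\quad\text{for every }j.\tag{8}$$

**Lemma 2.** For every such $\mathcal N\subset\Omega$,
$$\lambda_{\min}(G(\mathcal N))\ge\frac{\delta_*(\mathcal N)^2}{k+1},\qquad E_k\ge\frac{\delta_*(\mathcal N)}{k+1}>0 .$$

**Proof.** By (7), $\operatorname{tr}G^{-1}\le(k+1)/\delta_*^2$, which gives the first bound. Consider the system
$$A=\operatorname{diag}(\lambda_j)\otimes I_m,\qquad B=\big(\|e_{\lambda_j}\|^{-1}\big)_{j=0}^k\otimes I_m,\qquad C=I .\tag{9}$$
It has $P_T=G\otimes I_m$. The columns of the impulse response of any ROM of order at most $km$ stay in the range of $\hat C$, which has codimension at least $m$. The squared error is therefore at least $m\lambda_{\min}(G)$, while $\operatorname{tr}P_T=m(k+1)$. ∎

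**Theorem 2.** Let $\Omega$ be an infinite compact subset of the closed left half-plane, and let $t>0$ and $k,m\ge1$.

(i) There are $k$ distinct interpolation points in the open right half-plane, depending only on $\Omega$, $t$, and $k$, with the following property. For every system of class $(\Omega,c_A)$, the TLPORK model of order $km$ is stable and pseudo-optimal, and
$$\eta\le3c_AZ_k .$$

(ii) The minimax error over all ROMs of order at most $km$ satisfies
$$\frac{Z_k}{26(k+1)^3}\le E_k\le e\,Z_k .$$

(iii) For every system of class $(\Omega,c_A)$, the decreasingly ordered eigenvalues of $P_T$ satisfy
$$\sqrt{\lambda_{km+1}(P_T)/\lambda_1(P_T)}\le3c_AZ_k .$$
For some system with $A$ normal and spectrum in $\Omega$, the left side is at least $Z_k/(26(k+1)^3)$.

**Proof.** (i) Let $R=p/q$ be in lowest terms, with $\|R\|_\Omega\|1/R\|_\Lambda$ finite. Then $\deg q\le\deg p$. Multiplying $p$ and $q$ by a common factor with negative zeros outside $\Omega$, we may assume $\deg p=k$.

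Replace each zero $x+\mathrm iy$ of $p$ by $\mathrm iy$ if $0<x\le2$, and by $2-x+\mathrm iy$ if $x>2$. This does not increase $|p|$ on $\Omega$ or decrease it on $\Lambda$. A small perturbation then makes the zeros distinct with negative real parts. It changes $\|R\|_\Omega\|1/R\|_\Lambda$ arbitrarily little.

Theorem 1(i) now gives points with $\eta\le c_A(eZ_k+\epsilon)$, for any $\epsilon>0$. Hence $E_k\le eZ_k$. Lemma 2 shows that $Z_k>0$, so we may take $\epsilon=(3-e)Z_k$.

(ii) Let $\mathcal N$ maximize $\det G$, and let $j$ attain $\delta_*(\mathcal N)$. Theorem 1(ii) for $\mathcal N_j$, together with (8) and Lemma 2, gives
$$Z_k\le26(k+1)^2\delta_*(\mathcal N)\le26(k+1)^3E_k .$$

(iii) The matrix $P_{\mathcal M}$ has rank at most $km$, so the upper bound follows from Theorem 1(i) with the function $R$ constructed above. For the lower bound, use the system (9) with $\mathcal N$ from (ii), Lemma 2, and $\lambda_1(G)\le k+1$. ∎

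*Remark 2.* If $\Omega$ is symmetric about the real axis, the lower bounds also hold for real systems, with a further factor $1/\sqrt2$. Indeed, appending the conjugate states to (9) gives a system that is real after unitary changes of the state and output. The points in (i) need not occur in conjugate pairs. Theorem 4 provides real ROMs for convex symmetric sets.

### C. Algorithmic Aspects and TLCURE

Good points can be found without solving the Zolotarev problem. We use the greedy and maximal-volume principles of low-rank approximation [27], [28]. The maximizations over $\Omega$ are assumed to be exact.

**Algorithm 1: Selection of the interpolation points**

**Input:** $\Omega$, $t$, $k$. **Output:** $\sigma_1,\dots,\sigma_k$.

(i) Pick $\mu_1\in\Omega$. For $j=1,\dots,k$, put $\mathcal M_j=\{\mu_1,\dots,\mu_j\}$ and let $\mu_{j+1}$ maximize $\delta(\cdot;\mathcal M_j)$ on $\Omega$. Set $\mathcal N=\{\mu_1,\dots,\mu_{k+1}\}$.

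(ii) Let $\mathcal M$ be $\mathcal N$ without one point that attains $\delta_*(\mathcal N)$.

(iii) Let $\lambda$ maximize $\delta(\cdot;\mathcal M)$ on $\Omega$. If $\delta(\lambda;\mathcal M)>2\delta_*(\mathcal N)$, set $\mathcal N=\mathcal M\cup\{\lambda\}$ and return to (ii).

(iv) Return the points $-\bar\mu$, $\mu\in\mathcal M$.

**Theorem 3.** Algorithm 1 has the following properties.

(i) The nested sets of step (i), which can be used in TLCURE, have errors $d_j=\|\delta(\cdot;\mathcal M_j)\|_\Omega\ge E_j$ with $\prod_{j=1}^k(d_j/E_j)\le(k+1)!$.

(ii) The algorithm makes at most $\log_2((k+1)!)$ exchanges and ends with $\|\delta(\cdot;\mathcal M)\|_\Omega\le2(k+1)E_k$. Hence TLPORK has $\eta\le142c_A(k+1)^3E_k$ on the class $(\Omega,c_A)$, and $\eta\le2(k+1)E_k$ if $A$ is also normal.

**Proof.** (i) Theorem 1(iii) gives $d_j\ge E_j$. Let $\Gamma_j$ be the largest value of $\det G$ for $j$ points of $\Omega$, so that $\Gamma_1=1$. Applying (7) and Lemma 2 to a maximizing set gives $\Gamma_{j+1}/\Gamma_j\le(j+1)^2E_j^2$. The determinant after step (i) is $\prod_jd_j^2$. Therefore
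$$\prod_{j=1}^kE_j^2\le\prod_{j=1}^kd_j^2\le\Gamma_{k+1}\le((k+1)!)^2\prod_{j=1}^kE_j^2 .$$

(ii) By (7), every exchange multiplies the determinant by more than $4$. The last display then bounds the number of exchanges. The error bounds follow from the stopping rule, Lemma 2, and Theorem 1(iii). ∎

*Remark 3.* If $\Omega$ meets the imaginary axis, some selected poles may lie on it. Moving them slightly to the left makes the ROM stable and changes the bounds arbitrarily little.

### D. The Optimal Rate for Convex Sets

Let $K\subset\{\operatorname{Re}z\le-\frac12\}$ be compact, convex, symmetric about the real axis, and not a single point. For $\omega>0$, define
$$D_\omega=\mathbb C\setminus\{\mathrm iy:|y|\ge\omega\},\qquad\zeta_\omega(z)=\tfrac12\big(z+\sqrt{z^2+\omega^2}\big),\qquad g_\omega=\operatorname{Re}\zeta_\omega,$$
where the root has positive real part. The function $\zeta_\omega$ maps $D_\omega$ conformally onto the right half-plane, with inverse $z=\zeta-\omega^2/(4\zeta)$. Thus $g_\omega-x^+$ is the smaller of $\operatorname{Re}\zeta$ and $\operatorname{Re}(\omega^2/(4\zeta))$, and
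$$0\le g_\omega-x^+\le\omega/2 .\tag{10}$$
For $\omega=0$, let $D_0$ be the open left half-plane, and put $\zeta_0=g_0=0$.

Let $M_\omega$ be the modulus of the ring $D_\omega\setminus K$. It is nondecreasing in $\omega$. Let $\chi_\omega$ be the Green equilibrium measure of $K$ in $D_\omega$, that is, the probability measure on $K$ whose Green potential $U_\omega$ equals $M_\omega$ on $K$. Define
$$\gamma_\omega=\int g_\omega\,d\chi_\omega,\qquad L_k=L_k(K)=\sup_{\omega\ge0}\,(kM_\omega-\gamma_\omega).\tag{11}$$
The term $\omega=0$ is the classical infinite-horizon exponent of $K$. The other terms measure the gain from the finite horizon.

We identify the best $\omega$ through an obstacle problem, which is a form of the constrained equilibrium problem in [17], [18]. The horizon is $1$ in Lemmas 3–5.

**Lemma 3.** We have $0<L_k\le kM_{\pi k}$, and the supremum in (11) is attained at some $\omega\le\pi k$. There is a continuous subharmonic function $u\le x^+$ on $\mathbb C$ that equals $-L_k$ on $K$ and has Riesz measure
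$$\nu+\frac{dy}{2\pi}-\kappa .$$
Here $\nu\ge0$ lives on $K$, the measures $0\le\kappa\le dy/2\pi$ live on the imaginary axis, and $\nu$ and $\kappa$ both have mass $k$.

**Proof.** Fix $L>0$. Let $W_\omega$ be the continuous function on $D_\omega$ that equals $g_\omega+L$ on $K$, is harmonic off $K$, and vanishes on the boundary. Since $W_\omega\le g_\omega+L$, it is superharmonic. It is therefore the Green potential of a positive measure on $K$. Integration against $\chi_\omega$ shows that this measure has mass
$$N_\omega=(L+\gamma_\omega)/M_\omega .$$
Put $u_\omega=g_\omega-W_\omega$.

Call a subharmonic function on $\mathbb C$ admissible if it is at most $x^+$ everywhere and at most $-L$ on $K$. The function $x^+-L$ is admissible. By (10) and the extended maximum principle, every admissible function is at most $u_\omega$ on $D_\omega$, for every $\omega$. Hence the upper semicontinuous regularization $u$ of their supremum is itself admissible, equals $-L$ on $K$, and is continuous at the points of $K$. Poisson modification shows that $u$ is harmonic off $K\cup S$, where $S=\{\mathrm iy:u(\mathrm iy)=0\}$ is closed.

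By maximality, $u(\bar z)=u(z)$. For $c>0$, let $z^c$ be the reflection of $z$ in the line $y=c$. Replace $u(z)$ by $\max(u(z),u(z^c))$ above this line. The new function is subharmonic, because it dominates $u$ and agrees with $u$ on the line. It is admissible, because $z\in K$ and $y>c$ imply $z^c\in K$. Hence $u(z^c)\le u(z)$ for $y>c$, so $u(\mathrm iy)$ is nondecreasing in $|y|$. It follows that $S=\{\mathrm iy:|y|\ge\omega_*\}$ for some $\omega_*\in[0,\infty]$. By the continuity principle, $u$ is continuous everywhere.

The function $x^+-u$ takes values in $[0,L]$. It is subharmonic off $K\cup S$ and attains its minimum on $S$, so it is subharmonic off $K$. Let $\kappa$ be its Riesz measure there, and let $\nu$ be the Riesz measure of $u$ on $K$. Then $0\le\kappa\le dy/2\pi$, with $\kappa=dy/2\pi$ on $|y|<\omega_*$. The circular means of $x^+-u$ are bounded, so Jensen's formula forces $\kappa$ and $\nu$ to have the same mass $N$. In particular, $\omega_*\le\pi N$.

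The extended maximum principle now gives $u=u_{\omega_*}$ on $D_{\omega_*}$, so $N=N_{\omega_*}$. Let $w$ map the exterior of $K$ conformally onto $|w|>1$, fixing $\infty$. For $s$ close to $1$, the means of $u+L$ and $u_\omega+L$ over $|w|=s$ are $N\log s$ and $N_\omega\log s$. Since $u\le u_\omega$, we obtain $N=\min_\omega N_\omega$.

If $N\le k$, then $L\le NM_{\omega_*}\le kM_{\pi k}$. Thus every $L>kM_{\pi k}$ has $N_\omega>k$ for all $\omega$, which proves $L_k\le kM_{\pi k}$. Also $L_k\ge kM_0>0$. Finally, take $L=L_k$. By (11) and $M_\omega\ge M_0$, we have $\inf_\omega N_\omega=k$. Hence $N=k$, and $\omega_*$ attains the supremum. ∎

For the lower bound, we round the measure on the axis to unit masses, as in the construction of Beurling–Malliavin multipliers [29]. Because $\kappa$ has finite mass, rounding costs only a factor $O(k)$, however large $K$ is.

**Lemma 4.** Every set $\mathcal M$ of $k$ complex numbers satisfies $\|\delta(\cdot;\mathcal M)\|_K\gtrsim k^{-5/2}e^{-L_k}$.

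**Proof.** Take $u,\nu,\kappa,\omega$ from Lemma 3 for $k+1$, and put $\theta=k/(k+1)$. By (10), $\gamma_\omega\le\pi(k+1)/2$. Hence
$$\theta L_{k+1}=kM_\omega-\theta\gamma_\omega\le L_k+\pi/2 .\tag{12}$$

Let $N(y)$ be a distribution function of $\theta(dy/2\pi-\kappa)$, and put $\epsilon(y)=\lfloor N(y)+\frac12\rfloor-N(y)$. On any interval $I$, we have $|\int_I\epsilon\,dN|\le\frac18$. Since $dy=\frac{2\pi}\theta(dN+\theta\,d\kappa)$ and $|\epsilon|\le\frac12$,
$$\Big|\int_I\epsilon\,dy\Big|\le4\pi\Big(\frac18+\frac k2\Big)\le8k .\tag{13}$$
Define $J(z)=\int\log|z-\mathrm is|\,d\epsilon(s)$, where the limits of integration tend to $\pm\infty$ through zeros of $\epsilon$. For $z=x+\mathrm iy$ with $x\ne0$, integration by parts gives
$$J(z)=-\int\epsilon(y+s)\,\frac{s}{x^2+s^2}\,ds .$$
On $s\ge s_0>0$, the kernel tends to zero and has total variation at most $2/s_0$. By (13), each tail is at most $16k/s_0$ in modulus, also when $x=0$. The tails therefore converge locally uniformly in $\mathbb C$. Taking $s_0=k$ gives
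$$|J(z)|\le\tfrac12\log(1+k^2/x^2)+32 .\tag{14}$$

Let $Y(z)=\theta\int\log|z-w|\,d\nu(w)$, which is continuous because $u$ is. The function $\theta u-Y+J$ is harmonic except for unit logarithmic singularities at the jumps of $\epsilon$. It therefore equals $\log|\Psi|$ for an entire function $\Psi$.

Let $p(z)=\prod_{\mu\in\mathcal M}(z-\mu)$ and $\psi=\log|p|-Y$. Since $\theta\nu$ has mass $k$, the function $\psi$ is bounded above. It is subharmonic off $K$, so it attains its maximum over $\mathbb C$ at some $\lambda\in K$. The entire function $F=e^{-\psi(\lambda)}p\Psi$ vanishes on $\mathcal M$ and satisfies $\log|F|\le\theta u+J$, with equality at $\lambda$. Using (12), (14), and the submean inequality on unit discs, we obtain
$$|F(z)|\lesssim k\,e^{\theta x^+}\quad(z\in\mathbb C),\qquad|F(\lambda)|\gtrsim k^{-1}e^{-L_k}.$$

Put $X(z)=\int_0^{1-\theta}e^{(z+\bar\lambda)\tau}d\tau$. Then $FX=O(e^{x^+})$, and $FX$ is square integrable on the imaginary axis. The Paley–Wiener and Plancherel theorems give
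$$F(z)X(z)=\int_0^1e^{z\tau}f(\tau)\,d\tau,\qquad\|f\|\lesssim k\sqrt{X(\lambda)} .$$
Integration against $f$ annihilates $\mathcal V$, so
$$\|r_\lambda\|\ge|F(\lambda)|X(\lambda)/\|f\|\gtrsim k^{-2}e^{-L_k}\sqrt{X(\lambda)} .$$
Finally, $X(\lambda)\ge\|e_\lambda\|^2/(k+1)$, because $|e_\lambda|$ is decreasing. ∎

The matching upper bound uses weighted Fekete points.

**Lemma 5.** There is a set $\mathcal M$ of $k$ distinct points, closed under conjugation and with real parts less than $\max_K\operatorname{Re}z$, such that $\|\delta(\cdot;\mathcal M)\|_K\lesssim k^5e^{-L_k}$.

**Proof.** Take a maximizer $\omega\le\pi k$ of (11), put $L=L_k$, and drop the subscript $\omega$. The Green potential $W$ from the proof of Lemma 3 then has mass $k$. Blaschke products and the pseudohyperbolic distance $\rho$ on $D$ are transferred from the unit disc.

*Step 1: reduction to Blaschke products.* Let $\mathcal M$ lie in the open left half-plane, and let $\Phi$ be the Blaschke product with zeros $\mathcal M$. The entire function $z\mapsto r_z(0)$ vanishes on $\mathcal M$ and is $O(e^{x^+})$. By (10), $r_z(0)e^{-\zeta(z)}/\Phi(z)$ is bounded and analytic on $D$. Lemma 1(i) and the extended maximum principle bound it by $2(k+1)$. Lemma 1(ii) then gives
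$$\delta(\cdot;\mathcal M)\le3(k+1)|\Phi|e^g\quad\text{on }K .$$
It suffices to find $\Phi$ of degree $k$, with zeros in $K$ that are closed under conjugation, such that $\|\Phi e^g\|_K\lesssim k^4e^{-L}$. A small symmetric perturbation then makes the zeros distinct and moves them to the left.

*Step 2: the potentials near $K$.* Put $v_1=M-U$ and $v_2=g+L-W$. Both are nonnegative, subharmonic, and zero on $K$. Since $W\ge(L/M)U$ and $L\le kM$, we have $v_2\le g+kv_1$.

Fix $\lambda\in K$ and identify $D$ with the unit disc so that $\lambda=0$. Let $\Delta=\max_{w\in K}\rho(\lambda,w)$. Monotonicity of the modulus and Grötzsch's bound give
$$e^{-M}\le\Delta\le4e^{-M}.\tag{15}$$
For $|z|\le\Delta/2$ and $w\in K$, we have $\rho(z,w)\le6e^{-M}$, so $v_1(z)\le\log6$. Harnack's inequality and (10) give $g(z)\le3g(\lambda)\lesssim k$. Thus $2v_1+v_2\lesssim k$ on this disc. By Beurling's estimate, there is an absolute constant $c>0$ such that
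$$2v_1(z)+v_2(z)\le1\quad\text{whenever}\quad\rho(z,K)\le8\epsilon,\qquad\text{where }\epsilon=c\,e^{-M}k^{-2}.\tag{16}$$

*Step 3: the points.* Let $l=\lfloor k/2\rfloor$. Choose $\lambda_0,\dots,\lambda_l\in K$ to maximize
$$\prod_{i<j}\rho(\lambda_i,\lambda_j)\rho(\lambda_i,\bar\lambda_j)\prod_je^{g(\lambda_j)} .$$
Let $\Phi_j$ be the Blaschke product of degree $2l$ with zeros $\lambda_i,\bar\lambda_i$ for $i\ne j$. By maximality and symmetry, $\beta_j=\|\Phi_je^g\|_K$ is attained at $\lambda_j$ and $\bar\lambda_j$. We claim that
$$\beta:=\min_j\beta_j\lesssim k^4e^{-L+(k-2l)M}.\tag{17}$$

We may assume $\beta>e^{-L}$. The maximum principle on $D\setminus K$ gives $\log|\Phi_j|+W\le L+\log\beta_j$, that is, $|\Phi_j|e^g\le\beta_je^{v_2}$. By (16) and the Schwarz lemma applied to $\Phi_je^\zeta$, we have $|\Phi_j|e^g\ge\beta_j/2$ within $\rho$-distance $\epsilon$ of $\lambda_j$ or $\bar\lambda_j$.

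Let $O$ be the union of the open discs of radius $\epsilon$ about all $\lambda_j$ and $\bar\lambda_j$. Let $\Phi_*$ be the Blaschke product with all these $2l+2$ zeros. For $0\le s\le2$, we have on $\partial O$
$$-\log|\Phi_*|\le g+\log\frac2{\beta\epsilon^2},\qquad W+sU\ge g+L+sM-1 .$$
Suppose that $\log(2/(\beta\epsilon^2))\le L+sM-1$ for some $0\le s<2l+2-k$. Then $-\log|\Phi_*|\le W+sU$ on $\partial O$, and hence on $D\setminus O$. Averaging over a circle close to the unit circle gives $2l+2\le k+s$, a contradiction. Therefore
$$\log\frac2{\beta\epsilon^2}\ge L+(2l+2-k)M-1,$$
which proves (17).

For even $k$, take the $\Phi_j$ that attains $\beta$. For odd $k$, multiply it by a Blaschke factor with a real zero in $K$. By (15), this factor is at most $4e^{-M}$ on $K$. ∎

**Theorem 4.** Let $\Omega$ be convex and symmetric about the real axis, and let $L_k=L_k(t\Omega-1)$. The following hold with absolute constants.

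(i) $k^{-7/2}e^{-L_k}\lesssim E_k\lesssim k^5e^{-L_k}$, and $|\log Z_k+L_k|\lesssim\log(k+1)$.

(ii) There are $k$ interpolation points in the open right half-plane, closed under conjugation and depending only on $\Omega$, $t$, and $k$, for which TLPORK has $\eta\lesssim c_Ak^7e^{-L_k}$ on the class $(\Omega,c_A)$. The ROM is stable and pseudo-optimal, and it is real when the system is real.

**Proof.** Let $\mathcal N\subset\Omega$ maximize $\det G$. By (2), (8), and Lemma 4, $\delta_*(\mathcal N)\gtrsim k^{-5/2}e^{-L_k}$. Lemma 2 then gives the lower bound on $E_k$. Shift the points of Lemma 5 by $+1$ and apply (2) and Theorem 1(iii). This gives the upper bound on $E_k$ and (ii). The estimate of $Z_k$ follows from Theorem 2(ii). ∎

### E. SISO Systems

The system (9) has many outputs. With one output, poles adapted to the system can do better. We show that, in the worst case and up to polynomial factors in the error, they save at most half of the order.

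Call a real SISO system symmetric if $A=A^T$ and $C=B^T$. If its spectrum lies in a real interval $\Omega$, then $h=\int e_\lambda\,d\alpha(\lambda)$ for a positive discrete measure $\alpha$ on $\Omega$. Run Algorithm 1 with $2k$ points, and let $R=p/q$ be the corresponding real function from Theorem 1(ii). Choose its sign so that $q>0$ on $\Omega$. As poles of the ROM, take the $k$ Gauss quadrature nodes of
$$\frac{1-e^{\lambda t-1}}{q(\lambda)}\,d\alpha(\lambda).\tag{18}$$
This adapts the multipoint Padé approximation of Markov functions [30].

**Theorem 5.** Let $\Omega$ and $L_k$ be as in Theorem 4.

(i) There is a SISO system, complex in general, with diagonal $A$ and spectrum in $\Omega$, for which every ROM of order at most $k$ satisfies
$$\frac{\|H-\hat H\|_{\mathcal H_{2,t}}}{\|H\|_{\mathcal H_{2,t}}}\ge\eta\gtrsim k^{-8}e^{-L_{2k}} .$$
If $\Omega$ is a real interval, this $H$ has a symmetric realization.

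(ii) Let $\Omega$ be a real interval. For every symmetric system with spectrum in $\Omega$ and McMillan degree greater than $k$, the TLPORK model whose poles are the Gauss nodes of (18) is real and stable, and
$$\frac{\|H-\hat H\|_{\mathcal H_{2,t}}}{\|H\|_{\mathcal H_{2,t}}}\lesssim k^8e^{-L_{2k}} .$$

**Proof.** (i) Put $K=\Omega-1$. Scaling in (11) gives $L_k(K/2)=\frac12L_{2k}(K)$. Let $\mathcal N=\{\lambda_0,\dots,\lambda_k\}\subset K$ maximize $\det G$ for the horizon $\frac12$. By (8) and Lemma 4 for $K/2$,
$$\delta_*:=\delta_*(\mathcal N)\gtrsim k^{-5/2}e^{-L_{2k}/2}.$$
Let $\tilde e_j=e_{\lambda_j}/\|e_{\lambda_j}\|_{L^2(0,1/2)}$ and $h=\sum_j\tilde e_j$.

Let $\varphi_j(z)=r_z(0)$ for the pole set $\mathcal N_j$ and the horizon $\frac12$. It has the form $\varphi_j(z)=1-\int_0^{1/2}e^{z\tau}c_j(\tau)\,d\tau$ with $c_j$ continuous. Define
$$(T_jf)(s)=f(s)-\int_0^{1/2}f(s+\tau)c_j(\tau)\,d\tau,\qquad0\le s\le\tfrac12 .$$
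By Lemma 1(i) and Plancherel's theorem, $T_j:L^2(0,1)\to L^2(0,\frac12)$ has norm at most $2(k+1)$. Also $T_jh=\varphi_j(\lambda_j)\tilde e_j$, and $|\varphi_j(\lambda_j)|\ge\frac34\delta_*$ by Lemma 1(ii).

Let $\hat h$ be the impulse response of any ROM of order at most $k$. The $k+1$ functions $T_j\hat h=\hat Ce^{\hat As}\varphi_j(\hat A)\hat B$ lie in a space of dimension at most $k$. Hence $\sum_ja_jT_j\hat h=0$ for some unit vector $a$. The eigenvalue bound of Lemma 2 gives
$$\frac{3\delta_*^2}{4\sqrt{k+1}}\le\Big\|\sum_ja_jT_j(h-\hat h)\Big\|_{L^2(0,1/2)}\le2(k+1)^{3/2}\|h-\hat h\| .$$

Now realize $e^\tau h$ with $A=\operatorname{diag}(\lambda_j+1)$ and $C=[1\ \cdots\ 1]$. Then $\|C\|_2\sqrt{\operatorname{tr}P_T}\le\sqrt2\,e\,(k+1)$. Multiplication by $e^{-\tau}$ preserves the order of a ROM and does not increase the error. Thus $\eta\gtrsim k^{-3}\delta_*^2$, as claimed. If $\Omega$ is real, the poles are real and the residues are positive, so a symmetric realization exists.

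(ii) The measure (18) is positive and has more than $k$ atoms. Its Gauss nodes are therefore distinct and interior to $\Omega$, hence negative, and its Gauss weights are positive. Write the Gauss rule in the form (18), with a positive measure $\tilde\alpha$ in place of $\alpha$. Put $\tilde h=\int e_\lambda\,d\tilde\alpha$ and $Z=\|R\|_\Omega$. Theorems 1, 3, and 4 give $Z\lesssim k^8e^{-L_{2k}}$.

In (5), $\Theta$ now has degree less than $2k$ in $\lambda$, so the Gauss rule integrates the last term exactly. Hence the coefficient of $h-\tilde h$ at $z\in\Lambda$ is $1/R(z)$ times the coefficient of
$$\int R(\lambda)e_\lambda\,d(\alpha-\tilde\alpha)(\lambda).$$
By positivity, this function is bounded pointwise by $Z(h+\tilde h)$. Therefore
$$\|h-\tilde h\|_*\le Z\big(2\|h\|_*+\|h-\tilde h\|_*\big).$$
If $Z\le\frac16$, this gives $\|h-\tilde h\|\le7Z\|h\|$. TLPORK with the same poles is at least as accurate. If $Z>\frac16$, the same bound on its error follows from (1). ∎

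### F. Computational Cost

Algorithm 1 uses $O(k\log(k+1))$ maximizations of a scalar function on $\Omega$. By (7), this function is evaluated from matrices of size at most $k+1$, built from the numbers $\int_0^te^{(\lambda+\bar\mu)\tau}d\tau$. The system matrices are not involved, and the points can be reused for the whole class. The reduction itself is one run of TLPORK.

In Theorem 5(ii), $q$ is obtained from (6). The nodes are the Ritz values from $k$ steps of the two-sided Lanczos process with starting vectors $B$ and $q(A)^{-1}(B-e^{-1}e^{At}B)$. All statements assume exact arithmetic.

## IV. Examples

We evaluate the bounds analytically for two classes. Let $\varepsilon$ be the tolerance, and put $L=\log(1/\varepsilon)$.

**Diffusion systems.** Let $\Omega=[-b,-a]$ with $0\le a<b$, and put $a'=at+1$ and $b'=bt+1$. For $\omega>0$, the map $\zeta_\omega$ sends $K=[-b',-a']$ to the interval $[\ell\xi,\xi]$, where
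$$\xi=\frac{\sqrt{a'^2+\omega^2}-a'}2,\qquad\ell=\frac{\sqrt{a'^2+\omega^2}+a'}{\sqrt{b'^2+\omega^2}+b'} .$$
Let $\mathbf K$ and $\mathbf K'$ be the complete elliptic integrals of the first kind with moduli $\ell$ and $\sqrt{1-\ell^2}$. The Green equilibrium density of this interval in the right half-plane is
$$\frac{\xi}{\mathbf K'\sqrt{(\zeta^2-\ell^2\xi^2)(\xi^2-\zeta^2)}},$$
and $M_\omega=\pi\mathbf K/\mathbf K'$. Hence $\gamma_\omega=\pi\xi/(2\mathbf K')$, and
$$L_k=\sup_{\omega>0}\ \frac{\pi\,(k\mathbf K-\xi/2)}{\mathbf K'} .$$

Now take $a=0$, so that arbitrarily slow modes are allowed. Suppose that $L\to\infty$, $bt/L\to\infty$, and $\log\log(bt)=o(L)$. Put
$$k_0=\frac2{\pi^2}\,\log\frac1\varepsilon\ \log\frac{bt}{\log(1/\varepsilon)} ,$$
and let $k\sim sk_0$ with $s>0$ fixed. Both $\omega=L$ and $\omega=\pi k$ give $M_\omega\sim\pi^2/(2\log(bt/L))$, and the first gives $\gamma_\omega=o(L)$. By (11) and Lemma 3, $L_k\sim sL$. Also $\log k=o(L)$.

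Theorem 4 now shows that $(1+o(1))k_0$ states per input are necessary in the worst case for $\eta\le\varepsilon$, whatever the method, and are sufficient for TLPORK. For symmetric SISO systems and relative error $\varepsilon$, Theorem 5 gives $(\frac12+o(1))k_0$ in the same sense.

**Dissipative systems.** Suppose only that $A+A^*\preceq0$ and $\|A\|_2\le b$. The numerical range then lies in the left half-disc $\Omega$ of radius $b$. The function $g_\omega-x^+$ is the Green potential in $D_\omega$ of $dy/2\pi$ on $|y|<\omega$. Therefore
$$\gamma_\omega=\frac1{2\pi}\int_{-\omega}^{\omega}U_\omega(\mathrm iy)\,dy\le\frac{\omega M_\omega}\pi .$$
The ring $D_\omega\setminus K$ contains the annulus $bt+1<|z|<\omega$, so
$$L_k\ge\Big(k-\frac\omega\pi\Big)\log\frac\omega{bt+1}\qquad(bt+1\le\omega\le\pi k).$$

Let $bt\to\infty$ and $\varepsilon\to0$ with $L=o(bt)$. By Theorem 4, TLPORK reaches $\eta\le\varepsilon$ with $(1+o(1))bt/\pi$ states per input. This Nyquist count is also necessary. Indeed, $\Omega$ contains $N\ge bt/\pi-1$ points $2\pi\mathrm ij/t$, whose exponentials are orthogonal, and the range argument of Lemma 2 gives $E_k^2\ge1-k/N$.

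For comparison, an extremal length estimate on the rectangle between $K$ and the imaginary axis gives $M_0\le\pi/(bt)$. The infinite-horizon exponent $kM_0$ would thus reach $L$ only for $k\ge(bt/\pi)\log(1/\varepsilon)$.

## V. Conclusion

With interpolation points chosen from the spectral set and the horizon, TLPORK keeps its stability and pseudo-optimality and attains the best worst-case normalized error up to a polynomial factor in $k$. This error is governed by a Zolotarev problem on a lattice. For convex sets symmetric about the real axis, its exponent is given by (11). The powers of $k$ have not been optimized, and we do not know whether the comparison with the minimax error holds with an absolute constant.
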